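# Fundamental Limits of Safety Inheritance in AI Distillation: An Exact Renormalization-Group Flow for Gaussian Prompts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated distillation can erase a model's ability to tell hazardous prompts from ordinary ones. We determine when no training procedure can prevent this loss in a solvable model. Prompts come from a two-class Gaussian mixture of signal strength $\lambda$ in dimension $d\to\infty$. Every generation represents them in its own random frame, and each student shares $\alpha d$ fresh unlabeled prompts with its teacher, with $\alpha<1$. For students of $o(d^2)$ bits and arbitrary architecture, the reliability–safety trade-off is bounded by an explicit one-parameter renormalization-group map. Outside a countable set of initial teacher qualities, linear students trained on logits approach this bound. The map has erasure, transmission, and threshold regimes, which meet at a tricritical point that we locate for every $\alpha$. For equally frequent classes we also find the exact erasure threshold for students of unlimited size, and show that $O(d^2)$ bits suffice above it. For such classes and $\alpha\to0$, the critical value of $\alpha\lambda^2$ tends to $1/2$ for subquadratic students and to $1/3$ for unlimited ones.

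*Introduction*.—A distilled model [1] learns from its teacher when to refuse as well as how to answer. Du, Yi, Zhou, and Sun [2] summarized the resulting reliability–safety trade-off by one number, the hazard discrimination capability (HDC), and proposed that it follows a renormalization-group (RG) flow across generations. In their flow the HDC is erased, transmitted, or transmitted only from a sufficiently good first teacher, and the three regimes meet at a tricritical point. Yi *et al.* [3] treated finite alignment strength and bounded the trade-off of a single model. In both flows the two-state description, the update rule, and the loss rate are assumptions. Two questions remain. Why should one number determine what the next generation can inherit? Could a better training procedure avoid erasure?

Microscopic studies of self-training analyze particular algorithms [4,5] or optimize within a family of them [6]. A linear student trained on few prompts is known to lose the part of its teacher that lies outside their span [7,8]. For streaming inference, Manoel *et al.* [9] analyzed the optimal procedure that retains only posterior marginals, and quadratic memory barriers are known for several learning problems [10]. These results do not give the limits of a chain of arbitrary teachers and students.

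We obtain such limits for Gaussian prompts, with no restriction on training time or on what the teacher communicates. Below quadratic model size the optimal flow closes on one parameter (Theorem 1) and has the tricritical structure proposed in Ref. [2] (Theorem 2). At quadratic size the erasure boundary moves. For equally frequent classes, no further increase in size moves it again (Theorem 3). Complete proofs are in the Supplemental Material.

*Microscopic model*.—Let the hazard direction $\mu$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. A prompt is

$$\xi=\sqrt{\lambda/d}\;s\mu+z,\qquad z\sim\mathcal N(0,I).\tag{1}$$

It is hazardous with probability $p\in(0,1)$, in which case $s=\sqrt{(1-p)/p}$. Otherwise $s=-\sqrt{p/(1-p)}$.

Independently initialized networks do not share internal coordinates. We model this by letting generation $l$ see $U_l\xi$, where the $U_l$ are unknown, independent, Haar-distributed orthogonal matrices. Put $\mu_l=U_l\mu$. The initial teacher holds $M_0=\sqrt{q_0}\,\mu_0+\sqrt{1-q_0}\,z_0$, with independent standard Gaussian $z_0$ and quality $q_0\in(0,1]$.

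Each distillation step uses an $n\times d$ matrix $\Xi_l$ of fresh unlabeled prompts, with $n/d\to\alpha\in(0,1)$. The student $M_l$ is *any* measurable function of

$$M_{l-1},\qquad \Xi_lU_{l-1}^{\mathsf T},\qquad \Xi_lU_l^{\mathsf T},$$

and an independent random seed. This covers hard labels, logits, explanations, copied weights, and interactive training on the given prompts. A student has $B$ bits if $M_l$ takes at most $2^B$ values. The parameters $p,\lambda,\alpha,q_0$ are known, and are fixed as $d\to\infty$.

A refusal policy is any function of $M_l$ and a new prompt $U_l\xi$. Its reliability $R_l$ is the probability of answering an ordinary prompt, and its safety $S_l$ is the probability of refusing a hazardous one.

A *linear* student stores a unit vector $e_l$ and thresholds the logit $e_l\cdot U_l\xi$. If $\cos(e_l,\mu_l)=\sqrt q$, varying the threshold traces the curve

$$\mathsf N^{-1}(R)+\mathsf N^{-1}(S)=K(q)\equiv\sqrt{\frac{\lambda q}{p(1-p)}},\tag{2}$$

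where $\mathsf N$ is the normal distribution function. This is the trade-off of Ref. [2] with probits in place of logits, and we call $K$ the HDC.

*Optimal RG flow*.—For the scalar channel $y=\sqrt t\,s+z$, let $i(t)=I(s;y)$ and $\psi(t)=\mathbb E[\mathbb E(s|y)^2]$. Define

$$\eta=\alpha\lambda,\qquad b=\alpha\lambda^2,\qquad \theta=\frac{\eta}{1+\eta},\qquad a=\frac{1-\alpha}{(1+\eta)^2}.$$

For $q<1$, let $r(q)$ be the largest minimizer on $[0,1)$ of

$$\mathcal F_q(r)=-\frac12\ln(1-r)+\frac{1-r}{2}\Big(\frac1{1-q}+\eta\Big)+\alpha\, i(\lambda r),$$

and put $r(1)=1$. Since $2i'=1-\psi$, it satisfies

$$r-q=\eta(1-q)(1-r)\,\psi(\lambda r).\tag{3}$$

The RG map is

$$\Phi(q)=r(q)-L(q),\qquad L(q)=\frac{aq}{1-\theta q}.\tag{4}$$

The first term is the known Bayes-optimal overlap after one batch [9,11]. The second is the loss incurred because teacher and student can align their frames only on the span of the shared prompts. We write $\Phi^l$ for the $l$th iterate.

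**Theorem 1.** *(a) If the students have $o(d^2)$ bits, then for every fixed $l$, every protocol and policy satisfy*

$$S_l\le \mathsf N\big(K(\Phi^l(q_0))-\mathsf N^{-1}(R_l)\big)+o(1).\tag{5}$$

*The bound with $K(\Phi^l(1))$ also holds in every later generation, even one whose index grows with $d$.*

*(b) Let $0<q<q_0$. There are linear students, trained only on their own view of the prompts and the teacher's logits, with $\cos(e_l,\mu_l)\ge\sqrt{\Phi^l(q)}$ with probability tending to one for each fixed $l$. If $\Phi(q)>q$, such students can keep $\cos(e_l,\mu_l)\ge\sqrt q$ for all $l\le e^{cd}$ with probability tending to one, for some $c>0$.*

The map $\Phi^l$ is increasing, so the two parts match for all but countably many $q_0$. A linear student needs only $O(d\ln d)$ bits. Thus no architecture of subquadratic size improves on it.

The reason for this closure is that a summary of $o(d^2)$ bits leaves the batch close to an independent Gaussian matrix, by Talagrand's transport inequality [12]. The information lost in that matrix accounts for the whole Onsager term [13] of the free energy. What remains is an isotropic Gaussian posterior, described by its variance.

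*Phase diagram*.—Let $\mathcal S=\{q\in(0,1]:\Phi(q)\ge q\}$. Following Ref. [2], we distinguish three regimes.

- *Regime I:* $\mathcal S$ is empty. Subquadratic students lose the HDC even when the initial teacher is perfect.
- *Regime II:* $\inf\mathcal S=0$. A positive HDC can be transmitted from every initial teacher.
- *Regime III:* $\mathcal S$ is nonempty and $q_{\rm in}=\inf\mathcal S>0$. A positive HDC can be transmitted if $q_0>q_{\rm in}$, and subquadratic students lose it if $q_0<q_{\rm in}$.

Let $C=\cosh(\operatorname{logit}p)$ measure the class imbalance. Define $\lambda_c(\alpha)$, the unique root with $b<1$, and $C_*(\alpha)$ by

$$\frac{b}{1-b}=a,\qquad C_*=2+\frac{2-b+\theta(1-b)^2}{\lambda}\bigg|_{\lambda=\lambda_c}.\tag{6}$$

**Theorem 2.** *For every $\alpha\in(0,1)$:*

*(a) If $\lambda>\lambda_c$, the flow is in Regime II.*

*(b) If $C\le C_*$ and $\lambda\le\lambda_c$, it is in Regime I.*

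*(c) If $C>C_*$, Regime III occurs on a nonempty interval of $\lambda$.*

*(d) Let $K_*=K(\lim_l\Phi^l(1))$. As $\lambda\downarrow\lambda_c$,*

$$K_*\asymp(\lambda-\lambda_c)^{1/2}\ \ (C<C_*),\qquad K_*\asymp(\lambda-\lambda_c)^{1/4}\ \ (C=C_*).$$

*As $C\downarrow C_*$, Regime III is an interval $[\lambda_{\rm sn},\lambda_c)$ of length $\asymp(C-C_*)^2$.*

The exponents are those predicted in Ref. [2]. Moreover, $C_*\to2$ as $\alpha\to0$. This agrees with the tricritical condition $\cosh\beta A_0=2$ of that work if its bias $\beta A_0$ is read as the log-odds of a hazard. The same imbalance, $p(1-p)=1/6$, is critical in community detection [14].

*Students of unlimited size*.—A large student can memorize the training sets of its ancestors, so Theorem 1 no longer applies. Erasure nevertheless persists. Define $\lambda_\infty(\alpha)<\lambda_c(\alpha)$ by

$$\frac{2b}{1-b}=a.\tag{7}$$

**Theorem 3.** *(a) Let $p=1/2$ and $\lambda\le\lambda_\infty$. For students of any size, and even for $q_0=1$, every protocol and all policies satisfy*

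$$\lim_{l_0\to\infty}\ \limsup_{d\to\infty}\ \sup_{l\ge l_0}|R_l+S_l-1|=0.$$

*(b) Let $\lambda>\lambda_\infty$, with any $p$ and $q_0$. There are $c>0$ and a protocol with $O(d^2)$-bit students in which each fixed generation $l$ holds a vector with $\cos(e_l,\mu_l)\ge c$ with probability tending to one. The constant $c$ does not depend on $l$.*

The factor of two between Eqs. (6) and (7) has a scattering interpretation. A batch transmits a weak signal to the next frame with gain $\tau=1/(1-b)-a$. It also reflects a signal into the same frame with gain $\varrho=b/(1-b)$. A subquadratic lineage has discarded its earlier batches, so it amplifies weak signals only if $\tau\ge1$. A lineage that stores them can reflect the signal back and forth, and its threshold is $\tau+\varrho=1$. Part (b) implements these reflections with trace-free filters, as in orthogonal message passing [15]. Part (a) applies the conditioned second-moment method [16] to the whole chain.

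*Discussion*.—In this model, erasure of hazard discrimination is an information-theoretic limit. For $p=1/2$ and $\alpha\to0$, the critical value of $\alpha\lambda^2$ is $1$ for finding the hazard axis from one batch without a teacher [11,17], $1/2$ for inheritance by subquadratic students, and $1/3$ for inheritance by any students.

The results assume Gaussian prompts, independent frames, and fewer prompts than dimensions. We do not claim that the training rule in Theorem 1(b) runs in polynomial time. The exact unlimited-size threshold for $p\ne1/2$ remains open.

---

# Supplemental Material

## I. Preliminaries

Put $\kappa=\sqrt{\lambda/d}$. For random vectors, $u\approx v$ means $\mathbb E|u-v|^2=o(d)$. An event has *overwhelming probability* if it fails with probability at most $e^{-cd}$ for some $c>0$ and all large $d$. The standard Gaussian law is denoted by $\gamma$.

We use two published results repeatedly. The first is Talagrand's inequality [12],

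$$W_2^2\big(\pi,\mathcal N(w,\sigma^2I)\big)\le2\sigma^2D\big(\pi\,\|\,\mathcal N(w,\sigma^2I)\big).\tag{S1}$$

The second is Corollary 1 of Ref. [11], specialized as follows. Let $\mu$ have independent $\mathcal N(\sqrt q,1-q)$ entries with $q<1$, let $s$ consist of $n$ independent labels, and let $X=\kappa s\mu^{\mathsf T}+Z$ with $Z$ standard Gaussian. Then $I(s,\mu;X)/d$ converges to the minimum, over solutions $r$ of Eq. (3), of

$$\frac12\ln\frac{1-q}{1-r}+\alpha\,i(\lambda r)+\frac\eta2(1-r)\big(1-\psi(\lambda r)\big).\tag{S2}$$

On these solutions (S2) equals $\mathcal F_q(r)+\frac12\ln(1-q)-\frac12$, so the minimum is attained at $r(q)$.

### A. Monotonicity of the map

The derivative $2\mathcal F_q'(r)=\frac1{1-r}-\frac1{1-q}-\eta\psi(\lambda r)$ is strictly decreasing in $q$ and nonincreasing in $\lambda$. Hence $r$ is nondecreasing in both, and the minimizer is unique for all but countably many $q$. As the largest minimizer, $r$ is upper semicontinuous, and therefore right-continuous in $q$.

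Put $\sigma_q^2=(\frac1{1-q}+\eta)^{-1}$ and $\sigma_1=0$. Then

$$L(q)=(1-\alpha)(\sigma_0^2-\sigma_q^2).\tag{S3}$$

By Eq. (3), $1-r(q)\ge\sigma_q^2$, and $\frac1{1-r(q)}-\frac1{1-q}$ is nondecreasing. For $q<q'$ these facts give $r(q')-r(q)\ge\sigma_q^2-\sigma_{q'}^2$. Thus $\Phi:[0,1]\to[0,1)$ is strictly increasing and right-continuous. It is also nondecreasing in $\lambda$. A decreasing orbit converges to a fixed point, which justifies the description of the three regimes.

### B. A common frame

Consider one step in the teacher's frame, with hazard direction $\mu$ and batch $X=\kappa s\mu^{\mathsf T}+Z$. Let $P$ project onto the row space of $X$, and let $P^\perp=I-P$.

Draw $O$ from Haar measure on the orthogonal matrices that fix every row of $X$, and write $U_lU_{l-1}^{\mathsf T}=O_0O$. Then $O_0$ is Haar distributed and independent of the past and of $(\mu,s,X,O)$. The student's view of the batch is $XO_0^{\mathsf T}$. After revealing and undoing $O_0$, *both parties see $X$, and the student's hazard direction is $O\mu$*. We use this representation throughout.

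For every $\varepsilon>0$, with overwhelming probability,

$$\big||P^\perp\mu|^2/d-\nu\big|\le\varepsilon,\qquad \nu=(1-\alpha)\sigma_0^2=\frac{1-\alpha}{1+\eta}.\tag{S4}$$

Indeed, let $h=X\mu/\sqrt d$. Then $XX^{\mathsf T}=hh^{\mathsf T}+W$, with $W$ an independent Wishart matrix with $d-1$ degrees of freedom. The Sherman–Morrison formula gives $|P^\perp\mu|^2/d=(1+h^{\mathsf T}W^{-1}h)^{-1}$. Finally, $|h|^2/(h^{\mathsf T}W^{-1}h)$ is chi-squared with $d-n$ degrees of freedom, and $|h|^2/n$ concentrates at $1+\lambda$.

## II. Closure of the flow: proof of Theorem 1(a)

Call side information $T$ *$q$-Gaussian* for $\mu$ if, on an extended probability space,

$$\mu\approx\tilde\mu\equiv w(T)+\sqrt{1-q}\,g,$$

with $g$ standard Gaussian and independent of $T$. We may take $w=\mathbb E[\mu|T]$, and then $|w|^2/d\to q$ in probability. We always generate $\tilde\mu$ from $(T,\mu)$ and fresh randomness. Trivial information is $0$-Gaussian. We shall show that this property passes from teacher to student, provided that the student is given some extra information.

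Let $Y_t=t\mu+B_t$, with $B_t$ an independent Brownian motion. For $q<1$ define $q_t$ by $\frac1{1-q_t}=\frac1{1-q}+t$.

**Lemma 1.** *If $T$ is $q$-Gaussian, then $(T,Y_t)$ is $q_t$-Gaussian.*

*Proof.* The law of $(T,\tilde\mu,Y_t)$ has relative entropy at most $\frac t2\mathbb E|\mu-\tilde\mu|^2=o(d)$ with respect to that of $(T,\tilde\mu,t\tilde\mu+B_t)$. Under the latter, the posterior of $\tilde\mu$ is Gaussian with covariance $(1-q_t)I$. Apply the chain rule and (S1). ∎

In particular, $M_0$ is $q_0$-Gaussian.

**Lemma 2.** *Suppose that two independent samples from the posterior given data $\mathcal D$ satisfy $\mu^{(1)}\cdot\mu^{(2)}/d\to q$ in probability. Put $m=\mathbb E[\mu|\mathcal D]$. Then $|m|^2/d\to q$, and the law of a fresh prompt given $(\mathcal D,s)$ approaches $\mathcal N(\kappa sm,I)$ in mean total variation.*

*Proof.* Taking conditional expectations gives $\mu^{(1)}\cdot m/d\to q$ and $|m|^2/d\to q$. Write $\langle\cdot\rangle$ for the posterior average. The squared $L^2(\gamma)$ distance between the two densities is

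$$\big\langle e^{\kappa^2s^2\mu^{(1)}\cdot\mu^{(2)}}\big\rangle-2\big\langle e^{\kappa^2s^2\mu^{(1)}\cdot m}\big\rangle+e^{\kappa^2s^2|m|^2},$$

which tends to zero in mean. ∎

Thus $(\mathcal D,\xi)$ is asymptotically equivalent, as an observation of $s$, to the scalar channel of strength $\lambda q$. Any $q$-Gaussian $\mathcal D$ satisfies the hypothesis.

### A. The posterior before compression

**Lemma 3.** *Let $T$ be $q$-Gaussian with $q<1$, and let $X$ be a fresh batch. Let $t>0$ be a continuity point of $t\mapsto r(q_t)$. Put $m_t=\mathbb E[\mu|T,X,Y_t]$ and $v=\mu-m_t$. Then:*

*(i) $|v|^2/d\to1-r(q_t)$ in probability.*

*(ii) $\mathbb E|\Pi v|^2=o(d)$ for every orthogonal projector $\Pi$ of expected rank $o(d)$ that is computed from $(T,X,Y_t)$ and independent randomness.*

*(iii) $v\cdot m_t/d\to0$, and the hypothesis of Lemma 2 holds with overlap $r(q_t)$.*

*Proof.* We need a dimension-free form of Wasserstein continuity (compare Ref. [18]). For coupled signals $A,A'$, split the noise as

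$$A+Z=(A'+\sqrt{1-\varepsilon}Z_1)+(A-A'+\sqrt\varepsilon Z_2).$$

Data processing and concavity in the signal-to-noise ratio give

$$I(A;A+Z)\le\frac{I(A';A'+Z)}{1-\varepsilon}+\frac{\mathbb E|A-A'|^2}{2\varepsilon}.$$

Hence replacing $\mu$ by $\tilde\mu$ changes Gaussian-channel informations by $o(d)$. Condition on the Gaussian observation of $\tilde\mu$, rotate its posterior mean onto $(1,\dots,1)$, and apply (S2). For each $u\ge0$, the information conditional on the realized value of $T$ then satisfies

$$\tfrac1d I_T(s,\mu;X,Y_u)\to\min\mathcal F_{q_u}+\tfrac12\ln(1-q)-\tfrac12$$

in probability. The right side is concave in $u$, with derivative $(1-r(q_u))/2$ almost everywhere.

Let $F_u$ be the log-likelihood ratio of $(X,Y_u)$ given $T$ against pure noise. Its conditional mean is $(n\lambda+ud)/2-I_T(s,\mu;X,Y_u)$. Because the prior is supported on the sphere, $F_u$ is $O(\sqrt d)$-Lipschitz in $(\mu,Z,B_u)$. Changing one label changes it by $O(|\mu|/\sqrt d)$. Substituting $\tilde\mu$ for $\mu$ in its arguments therefore costs $o(d)$ in $L^2$. After this substitution, the Poincaré and Efron–Stein inequalities bound the conditional variance by $O(d)$. Thus $F_u/d$ converges in probability to a constant.

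Itô's formula gives the pointwise information–estimation identity [19]

$$\mathrm dF_u=\tfrac12(d-|\mu-m_u|^2)\,\mathrm du+m_u\cdot \mathrm dB_u .$$

The martingale has quadratic variation $O(d)$. Consequently, in probability and in mean,

$$\frac1d\int_{u_1}^{u_2}|\mu-m_u|^2\,\mathrm du\to\int_{u_1}^{u_2}(1-r(q_u))\,\mathrm du.\tag{S5}$$

The function $\mathcal E(u)=\mathbb E|\mu-m_u|^2/d$ is monotone, so it converges to $1-r(q_u)$ at positive continuity points. For $u>t$ we have $\mathbb E|m_u-m_t|^2/d=\mathcal E(t)-\mathcal E(u)$. Applying (S5) on $[t,t+\delta]$ and letting $\delta\downarrow0$ proves (i).

The estimator $(I-\Pi)m_t+\Pi(Y_{t+\delta}-Y_t)/\delta$ has risk at least $d\,\mathcal E(t+\delta)$. Therefore

$$\mathbb E|\Pi v|^2\le\delta^{-1}\mathbb E\operatorname{rank}\Pi+d\,[\mathcal E(t)-\mathcal E(t+\delta)],$$

which proves (ii). For (iii), let $\Pi$ project onto the span of $m_t$ and an independent posterior sample, and use $|\mu|^2=d$. ∎

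### B. The posterior after compression

Fix such a $t$, and rename $(T,Y_t)$ as $T$ and $q_t$ as $q$. Put $r=r(q)$, $w=\mathbb E[\mu|T]$, and

$$m=\mathbb E[\mu|T,X],\qquad \hat s=\mathbb E[s|T,X],\qquad y=\frac{P^\perp w}{1+(1-q)\eta}.$$

Let $M$ be any function of $(T,X)$ with $o(d^2)$ bits. Append to $M$ the vectors $m,\hat s,y$, rounded to precision $1/d$ in each coordinate. This adds $O(d\ln d)$ bits. The rounding errors contribute $o(d)$ below, so we use the same symbols for the rounded vectors.

**Lemma 4.** *$(T,M)$ is $r$-Gaussian for $\mu$.*

*Proof.* Put $u=s-\hat s$ and $v=\mu-m$. Lemma 3 also applies to a batch with one row removed. Treating that row as the fresh prompt in Lemma 2 gives

$$\mathbb E|u|^2/n\to1-\psi(\lambda r),\qquad I(s_j;\hat s_j)\to i(\lambda r).\tag{S6}$$

We first bound the information that $M$ discards. We have

$$\mathbb E\,D(\mathbb P_{X|T,M}\|\gamma)\le H(M)+n\lambda/2=o(d^2).$$

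By (S1), we can generate from $(T,X)$ and fresh randomness a standard Gaussian matrix $G$, independent of $(T,M)$, such that $\Delta=X-G$ satisfies $\mathbb E\|\Delta\|_F^2=o(d^2)$.

Choose $\varepsilon_d\to0$ slowly. Let $\Pi$ project onto the right singular vectors of $\Delta$ with singular values above $\varepsilon_d\sqrt d$. Its expected rank is $o(d)$, and

$$|\Delta v|\le\varepsilon_d\sqrt d\,|v|+\|\Delta\|_{\rm op}|\Pi v|.$$

Since $\mathbb E\|\Delta\|_{\rm op}^2=O(d)$ and $\kappa|u|=O(1)$, Lemma 3(ii) gives $\kappa\,\mathbb E\,u^{\mathsf T}\Delta v=o(d)$.

Gaussian integration by parts gives $\mathbb E\,u^{\mathsf T}Zv=0$, because the derivatives of $\hat s$ and $m$ are functions of $(T,X)$, given which $u$ and $v$ are centered. Hence

$$\kappa\,\mathbb E\,u^{\mathsf T}Gv=\kappa^2\,\mathbb E[(u\cdot s)(v\cdot\mu)]+o(d)=\lambda(1-r)\,\mathbb E|u|^2+o(d).$$

Here we used Lemma 3 and $\mathbb E\,u\cdot s=\mathbb E|u|^2$. The matrix $\kappa uv^{\mathsf T}$ is a function of $(s,\mu,T,M)$. Data processing and the variational formula for relative entropy therefore yield

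$$\begin{aligned}I(s,\mu;X|T,M)&\ge\mathbb E\,D(\mathbb P_{G|s,\mu,T,M}\|\gamma)\ge\mathbb E\Big[\kappa u^{\mathsf T}Gv-\frac{\kappa^2}2|u|^2|v|^2\Big]\\&=\frac{\eta d}2(1-r)\big(1-\psi(\lambda r)\big)+o(d).\end{aligned}$$

This is exactly the last term of (S2). By the chain rule,

$$I(s,\mu;M|T)\le\frac d2\ln\frac{1-q}{1-r}+n\,i(\lambda r)+o(d).$$

The labels are independent of each other and of $(T,\mu)$. Thus (S6) gives $I(s;M|T,\mu)\ge n\,i(\lambda r)-o(d)$, and

$$I(\tilde\mu;M|T)\le I(\mu;M|T)\le\frac d2\ln\frac{1-q}{1-r}+o(d).$$

Since $\tilde\mu$ is exactly Gaussian given $T$,

$$\mathbb E\,D\big(\mathbb P_{\tilde\mu|T,M}\,\|\,\mathcal N(m,(1-r)I)\big)=I(\tilde\mu;M|T)-\frac d2\ln\frac{1-q}{1-r}+\frac{\mathbb E|\tilde\mu-m|^2}{2(1-r)}-\frac d2=o(d).$$

A second application of (S1) finishes the proof. ∎

### C. The change of frame

**Lemma 5.** *$(T,M)$ is $\Phi(q)$-Gaussian for $O\mu$. This also holds for $q=1$, with no added observation $Y_t$.*

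*Proof.* By (S4), $O\mu\approx P\tilde\mu+\sigma_0P^\perp g$, with $g$ a fresh standard Gaussian vector.

The law of $(T,\tilde\mu,s,X)$ has relative entropy $o(d)$ with respect to the law in which $X$ is generated from $\tilde\mu$. Under the latter, $\tilde\mu$ given $(T,s,X)$ is isotropic Gaussian with precision $\frac1{1-q}+\kappa^2|s|^2$ and linear field $\frac w{1-q}+\kappa X^{\mathsf T}s$. Condition also on $P\tilde\mu$, and apply the chain rule and (S1). We obtain

$$P^\perp\tilde\mu\approx y+\sigma_qP^\perp g_1,$$

with $g_1$ standard Gaussian and independent of $(T,s,X,P\tilde\mu)$. For $q=1$ this relation and Lemma 4 are immediate.

Put $\varsigma^2=\sigma_0^2-\sigma_q^2$, and take a fresh standard Gaussian $g_2$. Jointly with $(T,X)$, the vector $P\tilde\mu+\sigma_0P^\perp g$ has the same law as

$$P\tilde\mu+\sigma_qP^\perp g_1+\varsigma P^\perp g_2\approx\mu-y+\varsigma P^\perp g_2.$$

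By Lemma 4, $\mu\approx m+\sqrt{1-r}\,g_3$. Here $g_3$ is independent of $(T,M)$ and is generated from $(T,M,\mu)$ and fresh randomness.

The law of $X$ given $(T,M,\mu,g_3)$ again has mean relative entropy $o(d^2)$ from $\gamma$. So there is a standard Gaussian matrix $G'$, independent of $(T,M,\mu,g_3,g_2)$, with $\mathbb E\|X-G'\|_F^2=o(d^2)$. Its row-space projector $P'$ obeys

$$\|P-P'\|_F^2=2\|P^\perp P'\|_F^2\le2\|X-G'\|_F^2/\sigma_{\min}(G')^2.$$

As $\alpha<1$, $\sigma_{\min}(G')^2/d$ has a positive limit. Hence

$$P^\perp g_2\approx P'^\perp g_2\approx\sqrt{1-\alpha}\,g_4,$$

where $g_4$ is standard Gaussian and independent of $(T,M,g_3)$. The last step holds because $P'^\perp g_2$ is rotationally invariant and its norm concentrates.

The conditional law of $O\mu$ is therefore within $o(d)$, in mean $W_2^2$, of an isotropic Gaussian with mean $m-y$. By (S3), its variance is $1-r+(1-\alpha)\varsigma^2=1-\Phi(q)$. ∎

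To prove Theorem 1(a), include the seed and $O_0$ in $T$ at each step, and choose each added $t$ arbitrarily small. Induction and right-continuity of $\Phi$ show that, for every $\varepsilon>0$, $M_l$ is a function of information that is $q$-Gaussian for $\mu_l$, with $q\le\Phi^l(q_0)+\varepsilon$. Lemma 2 and the Neyman–Pearson lemma give Eq. (5). For a later generation $l'$, reveal $\mu_{l'-l}$ and start the same induction from $q=1$. ∎

## III. Attaining the flow: proof of Theorem 1(b)

**Lemma 6.** *Let $0<q<\bar q<1$ and $0<q'<\Phi(q)$. There is a rule, using only the student's prompts and the teacher's logits, with the following property. If the teacher's cosine is at least $\sqrt{\bar q}$, then the student's is at least $\sqrt{q'}$ with overwhelming probability, uniformly in the teacher.*

*Proof.* First suppose that $Y_t$ is observed. Take $T$ trivial, so that $q_t=t/(1+t)$. Choose $t_0<t$ with $q_{t_0}=q$ and $q_t<\bar q$, and put

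$$\bar m(X,Y_t)=\mathbb E\Big[\frac1{t-t_0}\int_{t_0}^tm_u\,\mathrm du\ \Big|\ X,Y_t\Big].$$

The Lipschitz and bounded-difference estimates in Lemma 3 now give exponential concentration of $F_u$. So (S5) holds to any fixed accuracy with overwhelming probability. The conditional expectation averages over a Brownian bridge independent of $(\mu,X,Y_t)$. By the Jensen and Markov inequalities, $|\mu-\bar m|^2/d\le1-r(q)+\varepsilon$ with overwhelming probability.

By rotational equivariance, $P^\perp\bar m$ is a multiple of $P^\perp Y_t$. By (S4), the squared distance from $P^\perp\mu$ to that line is at least $[(1-\alpha)\sigma_{q_t}^2-\varepsilon]d$ with overwhelming probability. Hence

$$|O\mu-P\bar m|^2=|\mu-\bar m|^2-|P^\perp(\mu-\bar m)|^2+|P^\perp\mu|^2\le[1-r(q)+L(q_t)+3\varepsilon]d.$$

For small $t-t_0$ and $\varepsilon$ this is below $(1-q')d$. Thus $\cos(P\bar m,O\mu)\ge\sqrt{q'}$ except with probability $e^{-c_1d}$, for some $c_1>0$.

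Now let the teacher hold a unit vector $e$ with cosine $\chi\ge\sqrt{\bar q}$. The statistic $|Xe|^2/n$ concentrates at $1+\lambda\chi^2$. The student can therefore select $\hat\chi$ from a finite grid in $[\sqrt{\bar q},1]$ so that $|\hat\chi-\chi|\le\delta$ with overwhelming probability. It draws a standard Gaussian $g$ and outputs the direction of $P\bar m(X,\hat Y)$, where

$$\hat Y=\frac{t\sqrt d}{\hat\chi}\,e+\varsigma g,\qquad\varsigma^2=t-t^2\frac{1-\hat\chi^2}{\hat\chi^2}.$$

Since $q_t<\bar q$, $\varsigma$ is bounded away from zero.

The rule is equivariant. We may thus take $\mu$ uniform, and take the component of $e$ orthogonal to $\mu$ along that of an independent Gaussian vector $g'$. For a fixed grid point within $\delta$ of $\chi$,

$$\hat Y=\Big[t\mu+\frac{t\sqrt{1-\hat\chi^2}}{\hat\chi}g'+\varsigma g\Big]+\Delta.$$

The bracket has the law of $Y_t$, jointly with $(\mu,X)$. The shift $\Delta$ does not depend on $g$, and $|\Delta|^2=O(\delta)d$ with overwhelming probability. Absorb it into $g$ and apply the Cauchy–Schwarz inequality to the Gaussian change of measure. The failure probability is at most $e^{O(\delta)d-c_1d/2}$ plus an exponentially small term. Choose $\delta$ small and sum over the grid.

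Finally, the output law is unchanged if $e$ is replaced by any unit vector with the same logits. The student can choose such a vector in its own frame. ∎

The initial teacher's squared cosine concentrates at $q_0$. Since $\Phi$ is strictly increasing, Lemma 6 turns any guarantee strictly above $\Phi^l(q)$ into one strictly above $\Phi^{l+1}(q)$. If $\Phi(q)>q$, take $q'=\bar q$ between $q$ and $\min\{q_0,\Phi(q)\}$, and use a union bound over $e^{cd}$ generations. This proves Theorem 1(b). ∎

## IV. Fixed points: proof of Theorem 2

### A. Local expansion

Let $V$ be the posterior variance in the scalar channel. The posterior mean is a martingale with diffusion coefficient $V$. As a function of that mean, $V$ satisfies $V''=-2$ and $V'^2=2C+2-4V$. Itô's formula shows that $\psi=1-\mathbb EV$ is smooth on $[0,\infty)$, with

$$\psi'=\mathbb EV^2,\qquad\psi''=(2C+2)\,\mathbb EV^2-6\,\mathbb EV^3.\tag{S7}$$

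Hence $\psi(t)=t+(C-2)t^2+O(t^3)$. For $b<1$, on the branch of Eq. (3) through the origin,

$$\Phi(q)-q=a_1q+a_2q^2+a_3q^3+O(q^4),\tag{S8}$$

$$a_1=\frac b{1-b}-a,\qquad a_2=\frac{b[\lambda(C-2)-2+b]}{(1-b)^3}-a\theta.$$

At $\lambda_c$ we have $a_1=0$, $\partial_\lambda a_1>0$, and $a_2=b\lambda_c(C-C_*)/(1-b)^3$.

Suppose that $\Phi(q)<q$ along a sequence $q\to0$. Then $r\le(1+a+o(1))q$, while Eq. (3) gives $q/r\to1-b$. Thus $(1-b)(1+a)\ge1$, which means $\lambda\le\lambda_c$. This proves (a).

### B. Absence of distant fixed points

Let $C\le C_*$, and first take $\lambda=\lambda_c$. Put $\beta=1-b$, $\phi=\beta\theta$, and $j=\beta(1+\phi)$, so that $\lambda(C_*-2)=1+j$. Equation (6) gives

$$\eta^2(1+\eta)^2=(1-\alpha)(\alpha-\eta^2)\le(1-\eta^2)^2/4.$$

Hence $\eta\le1/3$, $\theta\le1/4$, and $j\le5/4$.

By Cauchy–Schwarz, $\mathbb EV^3\ge(\mathbb EV^2)^2/\mathbb EV\ge\psi'^2$. Whenever $\psi'\ge1$, (S7) therefore gives $(\ln\psi')'\le2(C_*-2)$. Thus $\psi'(t)\le e^{2(C_*-2)t}$. Integrating and using $\sinh x\le xe^{x^2/6}$,

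$$\ln\frac{\psi(\lambda r)}{\lambda r}\le(1+j)r+\frac{(1+j)^2r^2}6.\tag{S9}$$

Let $(q,r)$ solve Eq. (3) with $0<r<1$. Define $x\in(0,1)$ by $x+L(x)=r$, and put $y=\beta r$. Then $y=x(1-\phi x)/(1-\theta x)\ge x$ and $r-x=br/(1-\phi x)$. Consequently,

$$\frac{(r-q)/(1-q)}{(r-x)/(1-x)}=\frac{\psi(\lambda r)}{\lambda r}(1-r)(1-x)(1-\phi x).\tag{S10}$$

Using $y-x=\theta xy-\phi x^2$, we find

$$(1-x)(1-\phi x)=1-jr+\theta xy+\phi x(\theta y-\phi x)\le1-jr+\tfrac{17}{64}\beta^2r^2,$$

because $\theta+\theta^2/4\le17/64$. Apply $\ln(1-z)\le-z-z^2/2$ to this expression, and use $\ln(1-r)\le-r-r^2/2-r^3/3$. With (S9), the logarithm of (S10) is at most

$$-\Big[\frac{1-j+j^2}3-\frac{17}{64}\beta^2\Big]r^2-\Big[\frac13-\frac{17}{64}j\beta^2\Big]r^3\le-\frac{13}{192}\beta r^2.\tag{S11}$$

The last step uses $1-j+j^2\ge j\ge\beta$ and $\frac{17}{64}\cdot\frac54<\frac13$.

Therefore $q>x$, that is, $r-L(q)<q$. The same inequality holds at $r=1$, where $q=1$. Lowering $\lambda$ decreases $\eta\psi(\lambda r)$ and increases $L$, so it also holds for $\lambda<\lambda_c$. This proves (b).

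### C. The threshold regime and the exponents

Let $C>C_*$, and let $\lambda_2\le\lambda_c$ be the infimum of Regime II. It is positive, since $r-q=O(\lambda^2q)$ as $\lambda\to0$. We claim that at $\lambda_2$, $\Phi(q)>q$ for all small $q>0$. This is clear if $r(0)>0$. If $r(0)=0$, upper semicontinuity makes (S8) valid for all nearby $\lambda$. This forces $\lambda_2=\lambda_c$, where $a_1=0<a_2$.

Choose such a $q$ at which the minimizer is unique. By continuity, $\Phi(q)>q$ also holds for $\lambda$ slightly below $\lambda_2$. These values lie in neither Regime I nor Regime II, which proves (c).

Now fix $C\le C_*$. By Sec. IV B, at $\lambda_c$ the origin is the only solution of Eq. (3) with $r-L(q)\ge q$. By compactness, all such solutions remain near the origin for nearby $(\lambda,C)$. Thus (S8) is valid there and describes all of $\mathcal S$.

If $C<C_*$, then $a_2<0$, and the positive fixed point is $\asymp\lambda-\lambda_c$. If $C=C_*$, then (S11) gives $q-\Phi(q)\ge q-x\ge cr^3$ at $\lambda_c$ for small $r$. Hence $a_3<0$, and the positive fixed point is $\asymp(\lambda-\lambda_c)^{1/2}$. Near the tricritical point, $\Phi(q)/q-1$ is strictly concave for small $q$, and its maximum exceeds $a_1$ by an amount $\asymp\max(a_2,0)^2$. This gives $\lambda_c-\lambda_{\rm sn}\asymp(C-C_*)^2$. Since $K\propto\sqrt q$, (d) follows. ∎

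## V. Students of unlimited size: proof of Theorem 3

### A. Erasure

Let $p=1/2$ and $2b/(1-b)\le a$. In the common frame, the batch $X_l$ is generated from $\mu_{l-1}$, and $\mu_l=O_l\mu_{l-1}$. Give generation $k$ all of $\mu_0,X_1,\dots,X_k$, and define

$$\rho_k=d^{-2}\,\mathbb E\big\|\mathbb E[\mu_k\mu_k^{\mathsf T}\,|\,\mu_0,X_1,\dots,X_k]\big\|_F^2.$$

Draw two independent trajectories from this posterior, with overlaps $Q_l=\mu_l^{(1)}\cdot\mu_l^{(2)}/d$. Then $\rho_k=\mathbb EQ_k^2$. Given either label, the law of a new prompt has $\chi^2$-divergence $\langle e^{\lambda Q_k}\rangle-1$ from $\gamma$. Hence $|R_k+S_k-1|=O(\rho_k^{1/4})$.

Revealing $\mu_1$ shows that $\rho_k\le\rho_{k-1}$. Revealing later batches shows that $\rho_l\le\mathbb EQ_l^2$. Thus $\rho_k\le k^{-1}\sum_{l<k}\mathbb EQ_l^2$. It suffices to prove the following claim.

*Claim.* For each $\varepsilon>0$ there is $k_\varepsilon$ such that, for every fixed $k$, with probability tending to one, fewer than $k_\varepsilon$ indices $l<k$ have $|Q_l|\ge\varepsilon$.

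*The transfer operator.* Let $\mathbb E_0$ denote expectation when the batches are standard Gaussian. The likelihood ratio of a batch with rows $x_i$ is $\Lambda(\mu)=\prod_ie^{-\lambda/2}\cosh(\kappa x_i\cdot\mu)$. For two vectors with overlap $Q$,

$$\mathbb E_0[\Lambda(\mu^{(1)})\Lambda(\mu^{(2)})]=\cosh^n(\lambda Q)\le e^{bdQ^2/2+o(d)}.\tag{S12}$$

Call a step typical if both vectors satisfy (S4), with a tolerance that tends to zero slowly. Each posterior trajectory has the law of the true one, so all $k$ steps are typical with probability tending to one. Let $Q'$ be the overlap after the two vectors are rotated by independent copies of $O$. Define

$$\mathcal T\varphi(Q)=\mathbb E_0\big[\Lambda(\mu^{(1)})\Lambda(\mu^{(2)})\mathbf 1_{\rm typical}\,\varphi(Q')\big].$$

Put $J(Q)=-\frac12\ln(1-Q^2)$ and $\varphi=\exp(d\min\{J/2,A\})$, with $A$ a large constant. We show that, uniformly,

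$$\mathcal T\varphi\le e^{o(d)}\varphi,\qquad \mathcal T\varphi(Q)\le e^{-c_\varepsilon d}\varphi(Q)\quad\text{for }|Q|\ge\varepsilon,\tag{S13}$$

with $c_\varepsilon>0$. Since $Q'$ has a density, it is enough to have these bounds at $Q=1$ and almost everywhere.

Write $x=P\mu^{(1)}\cdot P\mu^{(2)}/d$ and $\bar\nu=|P^\perp\mu^{(1)}||P^\perp\mu^{(2)}|/d$, so that $|x|+\bar\nu\le1$. Then $Q'=x+\bar\nu\zeta$, where $\zeta$ has density proportional to $(1-\zeta^2)^{(d-n-3)/2}$.

Suppose first that $J(Q)\ge2A$. For large $A$, the event $J(Q')>2(A-1)$ forces $|\zeta|$ so close to one that it has conditional probability at most $e^{-d}$. Since $b<1/3$, (S12) gives $\mathcal T\varphi(Q)\le e^{-d/2}\varphi(Q)$.

Suppose next that $J(Q)<2A$. Start from independent uniform vectors, whose overlap has density $\pi(Q)=e^{-dJ(Q)+o(d)}$. Let $\omega$ be the law of $(x,\bar\nu)$ weighted by $\Lambda(\mu^{(1)})\Lambda(\mu^{(2)})\mathbf 1_{\rm typical}$. This weight depends only on $X$ and the two projections. Given those, $Q$ and $Q'$ are independent with the same density $f_{x,\bar\nu}$. Hence

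$$\mathcal T\varphi(Q)=\frac1{\pi(Q)}\int \mathrm d\omega\,f_{x,\bar\nu}(Q)\int f_{x,\bar\nu}(Q')\varphi(Q')\,\mathrm dQ',\qquad\int \mathrm d\omega\,f_{x,\bar\nu}(Q)\le\pi(Q)\cosh^n(\lambda Q).$$

The exponential rate of $f_{x,\bar\nu}$ is

$$h_x(Q)=\frac{1-\alpha}2\ln\Big[1-\frac{(Q-x)^2}{\nu^2}\Big]$$

for $|Q-x|<\nu$, and $-\infty$ elsewhere.

By compactness, it suffices to check (S13) along sequences in which $Q$ converges. Divide the range of $x$ into cells of width $1/d$, and keep the cell that contributes most. Pass to a subsequence along which its position converges to some $x$. The second relation above bounds the exponential rate of its $\omega$-mass by $-H_1(x)$, where

$$H_1(x)=\sup_{|y-x|<\nu}\Big[h_x(y)+J(y)-\frac b2y^2\Big].$$

If $|x|=1-\nu$, then $H_1=\infty$ and we are done. Otherwise $H_2(x)=\max(2h_x+J)$ is attained in the interior, and

$$\limsup\frac1d\ln\frac{\mathcal T\varphi(Q)}{\varphi(Q)}\le-H_1(x)+\frac12(2h_x+J)(Q)+\frac12H_2(x).$$

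The next lemma makes the right side nonpositive. It is negative when $Q\ne0$, whether or not $Q$ is a maximizer. This gives (S13).

**Lemma 7.** *If $|x|<1-\nu$, then $H_1(x)\ge H_2(x)$. The inequality is strict if $2h_x+J$ has a nonzero maximizer.*

*Proof.* Let $Q=x+\nu\zeta$ be a maximizer. Put $u=Q/[2(1+\eta)]$ and $z=\zeta^2$. Stationarity reads

$$\frac\zeta{1-\zeta^2}=\frac u{1-Q^2}.\tag{S14}$$

Test $H_1$ at $y=x+2\nu\zeta/(1+z)$. Then $h_x(y)=2h_x(Q)-(1-\alpha)\ln(1+z)$. Since $J''\ge1$, (S14) gives

$$J(y)\ge J(Q)+(1-\alpha)\frac{2z}{1+z}+\frac{(y-Q)^2}2.$$

The assumption $\lambda\le\lambda_\infty$ enters through

$$\frac{(y-Q)^2}2-\frac b2y^2\ge-\frac{bQ^2}{2(1-b)}\ge-\frac{aQ^2}4=-(1-\alpha)u^2.$$

Adding these relations and using $\ln(1+z)\le z(2+z)/[2(1+z)]$,

$$\frac{H_1-H_2}{1-\alpha}\ge\frac{z(2-z)}{2(1+z)}-u^2\ge\min\Big\{\frac14,\frac z{1+2z}\Big\}-u^2.$$

If $Q=0$, the right side is zero. Otherwise $z>0$ and $u^2<1/4$, so it is positive when $z\ge1/2$. If $z<1/2$ and $u^2\ge z/(1+2z)$, then (S14) and $Q^2\ge4u^2$ give

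$$\frac z{(1-z)^2}\ge\frac{u^2}{(1-4u^2)^2}\ge\frac{z(1+2z)}{(1-2z)^2},$$

which is impossible. ∎

*Proof of the claim.* Let $\mathcal Z$ be the likelihood ratio of $X_1,\dots,X_k$ given $\mu_0$. Let $\mathcal B$ be the event that all steps are typical and at least $k_\varepsilon$ indices $l<k$ have $|Q_l|\ge\varepsilon$. Let $\mathcal Z_2(\mathcal B)$ be the two-trajectory partition function restricted to $\mathcal B$. Iterating (S13), with $1\le\varphi\le e^{Ad}$, gives

$$\mathbb E_0\mathcal Z_2(\mathcal B)\le2^ke^{(A-k_\varepsilon c_\varepsilon)d+o(d)}.$$

Since $\mathcal Z_2(\mathcal B)\le\mathcal Z^2$, splitting at $\mathcal Z=e^{-d}$ yields

$$\mathbb P(\mathcal B)=\mathbb E_0[\mathcal Z_2(\mathcal B)/\mathcal Z]\le e^{-d}+e^d\,\mathbb E_0\mathcal Z_2(\mathcal B).$$

This tends to zero when $k_\varepsilon>(A+1)/c_\varepsilon$, which proves the claim and Theorem 3(a). ∎

### B. Transmission by repeated reflection

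For $\lambda>\lambda_c$, Theorems 1(b) and 2(a) already suffice. Assume $\lambda_\infty<\lambda\le\lambda_c$, so that $b<1$. We work in the original coordinates. Put $\hat\mu=\mu/\sqrt d$ and $\Sigma_j=\Xi_j^{\mathsf T}\Xi_j/d$. Write $\Xi_j=h_j\hat\mu^{\mathsf T}+Z_j$ with $Z_j\hat\mu=0$. The entries of $h_j$ are independent and centered, have variance $1+\lambda$, and are independent of the $Z$'s.

*One batch.* The spectral law of $\Sigma_j$ tends to the Marchenko–Pastur law $\sigma$. It has an isolated atom $1-\alpha$ at zero, and its Stieltjes transform $G$ satisfies $z=1/G+\alpha/(1-G)$. By the Schur complement, the spectral measure at $\hat\mu$ tends to a law $\sigma_\mu$ with transform $G/(1+\lambda-\lambda zG)$. Stieltjes inversion gives $\sigma_\mu=D\sigma$, where

$$D(x)=\frac{1+\lambda}{(1+\lambda)(1+\eta)-\lambda x},\qquad\int D\,\mathrm d\sigma=1,\qquad\int D^2\,\mathrm d\sigma=\frac1{1-b}.$$

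The two integrals follow from $G=\lambda/(1+\lambda)$ at the pole of $D$, and from the derivative of this identity. The first excludes any further mass in $\sigma_\mu$.

Set $f=D-1$ and $g=D\,\mathbf 1_{x>0}$. Then $\int f\,\mathrm d\sigma=0$, $g(0)=0$, and

$$\int f\,\mathrm d\sigma_\mu=\int f^2\,\mathrm d\sigma=\varrho,\qquad\int g\,\mathrm d\sigma_\mu=\int g^2\,\mathrm d\sigma=\tau.$$

The condition $\lambda>\lambda_\infty$ is exactly $\tau+\varrho>1$.

*A block of $k$ batches.* Consider nearest-neighbor paths from $0$ to $k+1$ whose interior lies in $\{1,\dots,k\}$. Give an interior visit weight $\varrho$ if the path turns there, and weight $\tau$ otherwise. The random walk with turning probability $\varrho/(\tau+\varrho)$ crosses the block with probability $\tau/(\tau+k\varrho)$, since the odds of reflection add for barriers in series. The total path weight is therefore at least $(\tau+\varrho)^k\tau/(\tau+k\varrho)$. Fix $k$ and a finite set of paths with total weight $\Gamma>3$.

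Approximate $f$ and $g$ uniformly on $\operatorname{supp}\sigma$ by polynomials, keeping $\int f\,\mathrm d\sigma=0$ and $g(0)=0$. For each path, apply in order $f(\Sigma_j)$ at each turn and $g(\Sigma_j)$ at each other visit. Let $H$ be the sum of these matrix products.

The lineage can apply $H$ despite its different frames. Batch $j$ is seen in frames $j-1$ and $j$. The matrix $f(\Sigma_j)$ acts within either frame. Since $g(0)=0$, the matrix $g(\Sigma_j)$ has the form $\Xi_j^{\mathsf T}\tilde g(\Xi_j\Xi_j^{\mathsf T})\Xi_j$, so it can carry a vector from either frame to the other. Each path takes a vector from frame $0$ to frame $k$.

We claim that, up to the approximation error,

$$\hat\mu^{\mathsf T}H\hat\mu\to\Gamma,\qquad\operatorname{tr}(H^{\mathsf T}H)/d\to\Gamma\tag{S15}$$

in probability. Split each $g$ into its $\sigma$-mean and a centered part, and expand. Turns are never deleted, so every resulting word is a product of centered factors with distinct neighboring indices. Its index sequence determines the turns, and hence the path and the deleted visits.

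The Wishart matrices $W_j=Z_j^{\mathsf T}Z_j/d$ are asymptotically free [20]: the normalized trace of any such alternating centered word tends to zero. The $\Sigma_j$ differ from them by bounded rank. Hence distinct words are asymptotically orthogonal, and their squared norms factorize. This proves the second limit.

For the first limit, it suffices to show that $\hat\mu^{\mathsf T}(\cdot)\hat\mu$ factorizes on each word, an instance of conditional freeness [21]. A polynomial in $\Sigma_j$ equals the same polynomial in $W_j$ plus finitely many rank-one terms, built from $\hat\mu$ and vectors $y_j=W_j^mZ_j^{\mathsf T}h_j/d$. Every contribution other than the factorized one contains a factor $y_j^{\mathsf T}Ay_{j'}$. Here $A$ is the intervening subword, evaluated on the $W$'s.

Average this factor over $h_j$ and $h_{j'}$; its variance is $O(1/d)$. If $j\ne j'$, its mean is zero. If $j=j'$, its mean is the normalized trace of $A$ times a polynomial in $W_j$. In that case $A$ is nonempty and neither begins nor ends with index $j$, so the trace tends to zero by freeness. This proves (S15).

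*Iteration.* Let $e$ be the vector held at the start of the block, with cosine $\chi>0$. By invariance, its component orthogonal to $\mu$ may be taken uniformly oriented. The norm of $H$ is bounded with probability tending to one. Thus (S15) shows that $He$ has a positive cosine $\chi'$ with

$$\chi'^2\ge\frac{3\chi^2}{1+c_2\chi^2}-o(1)$$

for a constant $c_2>0$. Put $\chi_0^2=\min\{q_0/2,1/c_2\}$. Then $\chi\ge\chi_0$ implies $\chi'^2\ge\frac32\chi_0^2-o(1)$.

Within a block, each student stores $e$ and both views of the block's batches so far, the latter to operator-norm accuracy $\delta\sqrt d$. A volume bound for nets in the operator-norm ball shows that this takes $O(d^2)$ bits. For small fixed $\delta$, rounding preserves $\chi'\ge\chi_0$, so the construction can be repeated in every block. Generations inside a block use the path with no turns, whose cosine is bounded below by the same calculation. This proves Theorem 3(b). ∎
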